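# A Short Analysis of Exact Graph Learning with Bounded Clustering Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Afshar, Goodrich and Ozel (SEA 2022) gave a randomized incremental algorithm that learns a connected, undirected, unweighted graph on $n$ vertices from distance queries. Their main result is that the algorithm is correct and makes $O(d_{\max}^2\, n\log n)$ queries in expectation, where $d_{\max}$ bounds the number of other cells that meet any one cell of its clustering. We give a shorter, self-contained proof for the same algorithm and parameter. Correctness follows from a one-line inequality, and the query bound follows from estimating one probability concerning a pair of centers. The proof avoids two assumptions of the original argument that do not hold in general. It also allows $d_{\max}$ to be the random maximum observed during the run, in which case the bound is $O(\mathbb{E}[d_{\max}^2]\, n\log n)$.

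**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis; Theory of computation → Query learning

**Keywords and phrases** Graph Reconstruction, Distance Queries, Voronoi Cells, Randomized Incremental Algorithms

## 1 Introduction

In *graph reconstruction*, we know the vertex set $V$ of a connected, undirected, unweighted graph $G=(V,E)$, and we must determine $E$. Our only access to the graph is an oracle that reports the distance between any two vertices. The number of calls to the oracle is the *query complexity*. Asking about all pairs always succeeds, so the aim is to use far fewer than $n^2$ queries, where $n=|V|$.

Motivated by road networks, Afshar, Goodrich and Ozel [1] proposed an algorithm, RECONSTRUCT, that inserts random centers one at a time and maintains overlapping cells around them. Once all cells have constant size, it asks about every pair within each cell. Its cost is measured in terms of $d_{\max}$, the largest number of other cells that any cell meets during the run. Their main result has two parts: the algorithm is correct [1, Theorem 1], and its expected query complexity is $O(d_{\max}^2\, n\log n)$ [1, Theorem 2]. Their experiments suggest that $d_{\max}$ grows logarithmically on road networks. In this paper, we give a new proof of both parts.

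### 1.1 Related Prior Results

Reconstruction through overlapping Voronoi cells is due to Mathieu and Zhou [7] and Kannan, Mathieu and Zhou [5]. They adapted the center selection of Thorup and Zwick [9] and obtained $O(n^{3/2}\operatorname{polylog} n)$ expected queries for bounded-degree graphs. Buraczewski and Gawrychowski [3] recently lowered this to $n^{4/3+o(1)}$. For graphs of bounded degree and bounded treelength, Bastide and Groenland [2] achieved $O(n\log^2 n)$ expected queries, and Kaudan and Nayyeri [6] achieved $O(n\log n)$ deterministically.

These results concern other algorithms and do not give a bound in terms of $d_{\max}$. The only earlier analysis of RECONSTRUCT that we know of is the one in [1], which uses backwards analysis [8].

### 1.2 Our Contributions

For correctness, we observe that a new cell that takes an endpoint of an edge away from the old cells receives the whole edge. This replaces the global argument of [1], which identifies a particular center for each edge and follows its cell through the run.

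For the query bound, we fix a vertex $v$ and consider the probability that two centers are *linked*, a condition that depends on the set of centers but not on their order. Each query to $v$ by a new center after the first produces a linked pair, and the cell degrees limit the expected number of linked pairs. For any constant cell-size threshold, this gives $O(\mathbb{E}[d_{\max}^2]\,n\log n)$ expected queries. In particular, it gives the bound of [1] when $d_{\max}$ is read as a fixed upper bound on the cell degrees.

Our proofs rely on no outside results, but several ideas are borrowed. The regions of Section 2 are essentially the overlapping Voronoi cells of [5, 7] (see also [3, Section 3.1]), and fact (F2) is an incremental form of the covering argument in [7, Lemma 3]. The walk along a shortest path in Lemma 2 comes from [1], as does the observation that a vertex lies in at most $d_{\max}+1$ cells. Our use of symmetry is the principle behind backwards analysis [8]. Counting objects by showing that each one appears with constant probability is in the style of Clarkson and Shor [4].

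Section 2 fixes notation, and Section 3 recalls the algorithm. Section 4 contains the proofs, Section 5 compares them with the original ones, and Section 6 concludes.

## 2 Preliminaries

We write $\delta(u,v)$ for distance in $G$, and $\delta(A,v)=\min_{a\in A}\delta(a,v)$. A family of vertex sets, called *cells*, is a *cover* if every vertex and every edge is contained in some cell. Two distinct cells are *neighbors* if they intersect, and the *degree* of a cell is its number of neighbors.

Given an ordering $a_1,\dots,a_n$ of $V$, let $A_i=\{a_1,\dots,a_i\}$ be the set of *centers* at time $i$. The *region* of a center $b\in A_i$ is

$$R_i(b)=\{v\in V:\ \delta(b,v)\le \delta(A_i,v)+1\}.$$

For $i\ge2$, note that $v\in R_i(a_i)$ exactly when $\delta(a_i,v)\le\delta(A_{i-1},v)+1$. We say that $a_i$ *captures* $v$ if $\delta(a_i,v)<\delta(A_{i-1},v)$. Regions only shrink over time, and a vertex can leave a region only when it is captured. We use two facts about distances.

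**(F1)** *If $v\in R_i(b)$, then every shortest path from $v$ to $b$ lies in $R_i(b)$.* Each move toward $b$ lowers $\delta(b,\cdot)$ by one and lowers $\delta(A_i,\cdot)$ by at most one.

**(F2)** *If $a_i$ captures $u$ and $uv\in E$, then $u,v\in R_i(a_i)$.* This is clear for $u$, and for $v$ we have

$$\delta(a_i,v)\le\delta(a_i,u)+1\le\delta(A_{i-1},u)\le\delta(A_{i-1},v)+1 .$$

## 3 Algorithm

Algorithms 1 and 2 restate the algorithm of [1], with its random choices made in advance. The threshold $g$ is a positive integer constant, and $C(b)$ is the current cell of center $b$. *Step $i$* inserts $a_i$. During this step, the cells of $a_1,\dots,a_{i-1}$ are called *old*.

**Algorithm 1** RECONSTRUCT$(V)$.

```
1: choose a uniformly random ordering a_1, ..., a_n of V
2: query δ(a_1, v) for all v;  C(a_1) ← V;  i ← 1
3: while i < n and some cell has more than g vertices do
4:     i ← i + 1;  COVER(i)
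5: query every pair of vertices within each cell
6: return the pairs found to be at distance 1
```

**Algorithm 2** COVER$(i)$.

```
1: C(a_i) ← ∅;  mark exactly the old cells that contain a_i
2: while some marked cell C has not been scanned in this step do
3:     for v ∈ C do                                  // scan C
4:         query δ(a_i, v)
5:         if δ(a_i, v) ≤ δ(A_{i-1}, v) + 1 then     // admit v
6:             add v to C(a_i) and mark all old cells containing v
7:             if a_i captures v then remove v from all old cells
```

The condition $i<n$ settles a case that [1] leaves undefined, in which the supply of centers runs out while a large cell remains. It affects no other run. The values $\delta(A_{i-1},v)$ can be maintained without extra queries, since the proof of Lemma 2 shows that each step queries every vertex it captures.

A vertex leaves the old cells only after it has been admitted and has marked them. Hence the search has the following property.

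**(F3)** *If step $i$ admits $u$, and $v\in R_i(a_i)$ shared a cell with $u$ before the step, then step $i$ admits $v$.*

As in [1], $d_{\max}$ is the largest cell degree over all steps of the run.

## 4 Correctness and Analysis

▶ **Theorem 1.** *Let $G=(V,E)$ be connected, undirected and unweighted. The cells form a cover after every step, and so* RECONSTRUCT$(V)$ *returns $E$.*

**Proof.** The first cell is $V$, and a vertex removed from the old cells always joins the new one. Suppose that an edge $uv$ lies in a cell before step $i$. If neither endpoint is removed, it stays in that cell. If $u$, say, is removed, then $u$ is admitted and captured. By (F2) and (F3), $v$ is admitted too, so the edge lies in the new cell. ◀

Regions do not depend on the order of the centers, but cells do. The next lemma relates the two.

▶ **Lemma 2.** *After step $i$, we have $C(b)\subseteq R_i(b)$ for every center $b$. Moreover, $C(b)$ contains each $v\in R_i(b)$ that has a nearest center in $A_i$ inserted no later than $b$.*

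**Proof.** Each cell $C(a_j)$ starts out equal to $R_j(a_j)$. This is clear for $j=1$. For $j\ge2$, a shortest path from $a_j$ to any $v\in R_j(a_j)$ stays in the region by (F1), and each of its edges lies in an old cell by Theorem 1. Since $a_j$ is admitted, (F3) shows that the whole path is admitted.

In particular, every captured vertex is admitted. So a cell loses a vertex exactly when that vertex is captured, whereas a region can lose it only then. This proves the inclusion. In the second claim, $v$ belongs to $C(b)$ when that cell is created, and no later center in $A_i$ captures it. ◀

▶ **Theorem 3.** *Let $g$ be constant, and let $G$ be a connected, undirected, unweighted graph on $n>g$ vertices. Then* RECONSTRUCT$(V)$ *makes $O(\mathbb{E}[d_{\max}^2]\,n\log n)$ queries in expectation. In particular, if the cell degrees never exceed $d$, it makes $O(d^2 n\log n)$ queries in expectation.*

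(When $n\le g$, there is a single step and the total cost is constant.)

**Proof.** Let $D=\mathbb{E}[d_{\max}(d_{\max}+1)]$ and $k=\lceil n/g\rceil\ge2$. Fewer than $k$ cells of size at most $g$ cannot cover $V$, so steps $1,\dots,k$ always take place.

Fix a vertex $v$. Call distinct centers $a,b\in A_i$ *linked* at time $i$ if $R_i(a)$ and $R_i(b)$ intersect and at least one of them contains $v$. For $2\le i\le n$, let $p_i$ be the probability that $a_1$ and $a_2$ are linked at time $i$. By symmetry, any two of the first $i$ positions give the same probability. Since regions shrink, $p_i$ is nonincreasing.

*Each query gives a link.* Suppose that step $i\ge2$ queries $v$ while scanning $C(b)$. Before the step, $C(b)\subseteq R_{i-1}(b)$. Hence $v\in R_i(a_i)$ if $v$ is captured, and $v\in R_i(b)$ otherwise. As $C(b)$ was marked, the set $R_i(a_i)\cap R_{i-1}(b)$ is nonempty. Let $w$ be a vertex of this set closest to $b$. If $w$ were captured, then $w\ne b$, and the next vertex toward $b$ would also be in the set, by (F1) and (F2). So $w\in R_i(b)$, and $a_i$ and $b$ are linked. Each old cell is scanned at most once, so step $i$ queries $v$ at most $(i-1)p_i$ times in expectation.

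*Links are rare.* Let $2\le i\le k$ and condition on the set $A_i$. This fixes the linked pairs and leaves the order of the centers uniform. Given a linked pair $a,b$, choose $w\in R_i(a)\cap R_i(b)$, a center $x$ nearest to $w$, and a center $y$ nearest to $v$. With probability at least $1/4!$, the distinct centers among $a,b,x,y$ arrive in the following order: first $y$ if $y\notin\{a,b\}$, then $x$ if it has not yet arrived, and then the rest.

In that event, Lemma 2 puts $w$ in both $C(a)$ and $C(b)$. It also puts $v$ in one of them: in $C(y)$ if $y\in\{a,b\}$, and otherwise in a cell whose region contains $v$. However, at most $d_{\max}+1$ cells contain $v$, as they are pairwise neighbors, and each has at most $d_{\max}$ neighbors. So the event occurs for at most $d_{\max}(d_{\max}+1)$ pairs at once. Taking expectations,

$$\frac1{24}\binom i2p_i\le D\qquad\text{for } 2\le i\le k .$$

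*Summing.* For $i>k$ we use $p_i\le p_k\le 96D/k^2$. The expected number of queries to $v$ over all steps is therefore at most

$$1+\sum_{i=2}^n(i-1)p_i\ \le\ 1+\sum_{i=2}^k\frac{48D}{i}+\frac{n^2}{2}\,p_k\ \le\ 1+48D(\ln n+g^2).$$

At the end, either all cells have at most $g$ vertices, or every vertex is a center. In the latter case every vertex lies in its own cell, so no cell has more than $d_{\max}+1$ vertices. Thus line 5 of Algorithm 1 costs at most $n(g^2+D)$ queries in expectation. Finally, $d_{\max}\ge1$, because the two cells after step 2 form a cover of a connected graph. Hence $2\le D\le2\,\mathbb{E}[d_{\max}^2]$, and summing over $v$ proves the theorem. ◀

## 5 Comparison with the Original Analysis and Future Work

The correctness proof in [1] selects, for each edge, the last center at minimum distance from it. A second induction, nested in the first, shows that both endpoints enter the cell of this center, and a further argument shows that neither leaves. Theorem 1 needs none of these stages, and most of the saving in length is there. The original query analysis sums the sizes of neighboring cells, exchanges the order of summation, and treats boundary and non-boundary vertices separately. Fixing $v$ reduces all of this to the count $d_{\max}(d_{\max}+1)$.

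The rest of our query analysis replaces two assumptions that the original makes without proof. Both fail on the path $1-2-3-4$ with $g=2$.

- The backwards analysis treats the newest cell as a uniformly random member of the current cover. Inserting $1$ and then $4$ gives the cells $\{1,2\}$ and $\{2,3,4\}$, while the opposite order gives $\{3,4\}$ and $\{1,2,3\}$. The cover thus depends on the order, and the newest cell is the larger one in both cases.
- Every scanned cell is said to become a neighbor of the new cell. After inserting $1,4,3$, we have $C(4)=\{2,4\}$. Inserting $2$ scans this cell and shrinks it to $\{4\}$, which is disjoint from the new cell $\{1,2,3\}$.

These examples affect only the original argument. Theorem 3 shows that its conclusion holds.

We do not address the question, raised in [1], of bounding the cell degrees on road networks. By Theorem 3, a polylogarithmic bound on $\mathbb{E}[d_{\max}^2]$ would suffice for quasilinear expected query complexity, even if some unlikely orderings produce cells of large degree.

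## 6 Conclusions

We gave a short proof that the algorithm of Afshar, Goodrich and Ozel, with a constant cell-size threshold, reconstructs every connected, undirected, unweighted graph and meets their query bound. The proof uses two elementary facts about distances and one count of pairs of centers, and it needs only the second moment of the maximum cell degree.
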